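# Unbiased Estimation of the Selected Treatment Mean with Oracle Risk in Two-Stage Drop-the-Losers Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**: In a two-stage drop-the-losers trial, $k~(\ge 2)$ treatments are given to $n_1$ subjects each, and the one with the largest sample mean goes on to $n_2$ new subjects. We study estimation of the mean of this treatment when the responses are Gaussian with known variance $\sigma^2$. The standard unbiased estimator is the uniformly minimum variance conditionally unbiased estimator (UMVCUE). Its mean squared error can be large, and the known improvements on it are biased. We show that bias is not needed. For every $k\ge2$ and all sample sizes, we construct an estimator that is exactly (unconditionally) unbiased and has strictly smaller mean squared error than the UMVCUE at every parameter value. As $k\to\infty$, this estimator attains the risk of an oracle who knows the unordered treatment means and is allowed to be biased. This holds uniformly over a class of configurations that includes all those of bounded range. On the same class, conditionally unbiased estimators asymptotically gain nothing from the first stage. For instance, if the means come from an unknown normal distribution with variance $\tau^2$, the average risk of the new estimator tends to the Bayes risk $\{(n_1+n_2)/\sigma^2+1/\tau^2\}^{-1}$, while that of the UMVCUE tends to $\sigma^2/n_2$.

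*AMS 2020 SUBJECT CLASSIFICATIONS:* 62F07 · 62F10 · 62C15 · 62C12

## 1. Introduction

When a trial carries only its most promising treatment forward, the early results for that treatment tend to overstate its effect. For Gaussian responses, no estimator based on the selection stage alone removes this bias (Putter and Rubinstein, 1968). With a second stage it can be removed. Cohen and Sackrowitz (1989) conditioned on the selection and Rao–Blackwellized the second-stage mean, which gave the UMVCUE. Their method was extended by Bowden and Glimm (2008), Stallard and Kimani (2018) and Robertson and Glimm (2019), among others.

A second line of work accepts bias in return for a lower mean squared error (MSE). Hwang (1993) proposed empirical Bayes estimators of selected means. Carreras and Brannath (2013) and Bowden et al. (2014) developed such estimators for two-stage trials. The review of Robertson et al. (2023) describes the resulting dilemma: the unbiased estimators tend to be imprecise, and the precise ones can be biased.

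Our starting point is the work of Masihuddin and Misra (2022). For $k=2$, they proved that the UMVCUE is inadmissible. Their dominating estimator is biased, and they left the case of more treatments open. They also noted that the minimal sufficient statistic is not complete. This leaves room for unbiased estimators that are not conditionally unbiased, and suggests two questions. Can one of them dominate the UMVCUE? Can one of them be as precise as an empirical Bayes estimator?

We answer both questions positively with a single estimator (Theorem 5.1). It is exactly unbiased and dominates the UMVCUE for every $k\ge2$. When many treatments compete closely, it is asymptotically as good as any permutation invariant estimator. In that regime, the excess MSE of the UMVCUE is due entirely to conditioning.

To our knowledge, neither question has been answered before. Liu and Hall (1999) studied incompleteness after a group sequential test, and Mandel (2020) gave elementary examples in which a conditional minimum variance unbiased estimator is not an unconditional one. Andrews et al. (2024) and Goeman and Solari (2024) found gains from dropping conditional guarantees in interval estimation and testing. In a related holdout model, Shah and Li (2026) obtained the order of the worst-case cost of exact unbiasedness for a fixed number of candidates.

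The rest of the paper is arranged as follows. Section 2 gives the notation and two lemmas. In Section 3, we prove that the UMVCUE is inadmissible among unbiased estimators. In Section 4, we construct dominating unbiased estimators that learn from the dropped treatments. In Section 5, we show that they attain the oracle risk. The longer proofs of lemmas are in the Appendix.

## 2. Preliminaries

Treatment $i$ has $N(\mu_i,\sigma^2)$ responses, where $\mu=(\mu_1,\dots,\mu_k)\in\mathbb R^k$ is unknown. We measure responses in units of $\sigma/\sqrt{n_1}$, so risks in the original units are obtained by multiplying by $\sigma^2/n_1$. The first-stage means $X_i\sim N(\mu_i,1)$ are independent, and $S$ is the index of the largest. Given $X$, the second-stage mean $Y$ is $N(\mu_S,v)$, where $v=n_1/n_2$.

The following notation is used throughout:

- $\phi$ and $\Phi$: the p.d.f. and c.d.f. of $N(0,1)$; $\phi_g$: the p.d.f. of $N(0,g)$; $I(\cdot)$: the indicator function;
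- $\gamma^2=1/(1+v)$ and $\eta^2=1-\gamma^2$;
- $X_{-i}$: the vector $X$ without $X_i$;
- $M_i$, $M_{ij}$, $M_{ijl}$: the maximum of the first-stage means other than those listed ($-\infty$ if there are none);
- $\Delta=X_S-M_S$ and $D=X_S-Y$;
- $Y_i\sim N(\mu_i,v)$: auxiliary variables, independent of each other and of $X$, with $Y=Y_S$;
- $T_i=\eta^2X_i+\gamma^2Y_i\sim N(\mu_i,\eta^2)$, and $T=T_S$, the maximum likelihood estimator;
- $p(x)=\Phi(x/\gamma)$, $\lambda=p'/p$ and $A(x)=x+\gamma^2\lambda(x)$;
- $C$: a positive constant that may depend on $v$ and on tuning quantities already fixed, but not on $k$ or $\mu$.

We use some standard properties of the Mills ratio. We have $\lambda'<0$, and $\lambda'$ and $\lambda''$ are bounded. The function $A$ is positive and increasing, grows at most linearly, and satisfies $A(-\infty)=0$.

The risk of an estimator $\delta$ is $R(\mu,\delta)=\mathbb E_\mu(\delta-\mu_S)^2$. We call $\delta$ *unbiased* if $\mathbb E_\mu(\delta-\mu_S)=0$ for all $\mu$, and *conditionally unbiased* if $\mathbb E_\mu(\delta\mid S)=\mu_S$ for all $\mu$. The UMVCUE is

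$$\delta_U=\mathbb E(Y\mid S,T,X_{-S})=T-\eta^2\lambda(T-M_S)=Y+v\{\Delta-A(\Delta-\gamma^2D)\}.\tag{2.1}$$

At every $\mu$, it has the smallest risk among conditionally unbiased estimators. In particular, $R(\mu,\delta_U)\le v$.

Let $\mathcal Z$ be the class of statistics $Z(X,Y)$ that have mean zero and finite variance for all $\mu$, and are invariant under permutations of $X$ and common shifts of $(X,Y)$. For $Z\in\mathcal Z$, the estimator $\delta_U+Z$ is unbiased, and is location and permutation equivariant. Write

$$\Gamma(Z)=\mathbb E_\mu[(\delta_U-\mu_S)Z],\qquad \mathcal D(Z)=R(\mu,\delta_U+Z)-R(\mu,\delta_U)=2\Gamma(Z)+\mathbb E_\mu Z^2 .$$

Note that $\mathcal D$ is convex in $Z$.

In risk calculations we label the treatments so that $\mu_1\ge\dots\ge\mu_k$, and put $\theta=\mu_1-\mu_2$. Let $d$ be the Euclidean distance from $\mu$ to the set

$$\{x\in\mathbb R^k:\ x_a\ge x_1\text{ and }x_b\ge x_1\text{ for some }1<a<b\},$$

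with $d=\infty$ if $k=2$. Comparison with the half-spaces $x_a+x_b\ge2x_1$ and $x_b\ge x_1$ gives

$$d^2\ge\tfrac23\theta^2,\qquad d^2\ge\tfrac12(\mu_1-\mu_3)^2\quad(k\ge3).\tag{2.2}$$

Finally, put $\omega=e^{-0.45d^2}$ and $\rho=1/200$. Two lemmas will be needed in Section 3.

**Lemma 2.1.** *Let $F_i$ be a function of $(T_i,X_{-i})$ for each $i$, and let $Z=F_S/p(T-M_S)$. Then $\mathbb EZ^2=\sum_i\mathbb E[F_i^2/p(T_i-M_i)]$. If this is finite, then*

$$\mathbb EZ=\sum_i\mathbb EF_i,\qquad \Gamma(Z)=\sum_i\mathbb E\big[\{T_i-\mu_i-\eta^2\lambda(T_i-M_i)\}F_i\big].$$

*Proof.* The variable $X_i-T_i$ is $N(0,\gamma^2)$ and is independent of $(T_i,X_{-i})$. Hence $\mathbb P(S=i\mid T_i,X_{-i})=p(T_i-M_i)$, and all three formulas follow. ∎

**Lemma 2.2.** *Fix $c_0\ge0$ and $i\ne j$. Let $U=T_i-X_j$, and let $\tilde X$ be $X$ with its $i$-th coordinate replaced by $X_j$. Let $E_{ij}$ be the event that at least two coordinates of $\tilde X$, other than the first, are $\ge\tilde X_1-c_0-\rho|U|$. Then*

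$$\mathbb E[\Pi_{ij}I(E_{ij})]\le Ck^2\omega,\qquad\text{where }\ \Pi_{ij}=(1+|T_i-\mu_i|)\exp\Big\{-\frac{(1-5\rho)U^2}{2\gamma^2}\Big\}.$$

*Proof.* See the Appendix. ∎

## 3. Inadmissibility of the UMVCUE among unbiased estimators

We look for $Z\in\mathcal Z$ with $\Gamma(Z)<0$ at every $\mu$. The bias that $Z$ introduces when one treatment wins will be cancelled when another wins. For $k=2$, Lemma 2.1 shows that $f(T-M_S)/p(T-M_S)$ has mean zero for odd $f$. We begin by choosing a suitable $f$.

Fix $g_1$ and $g_2$ with $\gamma^2/(1+2\rho)<g_2<g_1<\gamma^2$. Let $s^2=2-\gamma^2$, the variance of $T_i-X_j$. Define

$$\psi(x)=e^{-x^2/(2g_1)},\qquad w(x)=p(x)p(-x),\qquad Lf=f'-\frac{w'}{2w}f=\sqrt w\Big(\frac f{\sqrt w}\Big)'.$$

**Lemma 3.1.** *There is a finite linear combination $f$ of the odd functions $\phi_g(x-c)-\phi_g(x+c)$, with $g\in\{g_1,g_2\}$ and $c\in\mathbb R$, such that $f^2/w\le C\psi$ and*

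$$\mathbb E\,Lf(U)\le-\tfrac12\mathbb E\,\psi(U)$$

*for every normal variable $U$ with variance $s^2$.*

*Proof.* Let $\Upsilon(x)=e^{x^2/(2s^2)}/\sqrt{w(x)}$. Suppose that $\iint\kappa(x)\kappa(y)\Upsilon(x+y)\,dx\,dy\ge0$ for all real $\kappa\in C_c^\infty(\mathbb R)$. By the Bernstein–Widder theorem (Widder, 1941, Chapter VI), a continuous function on $\mathbb R$ with this property is the two-sided Laplace transform of a nonnegative measure. So $\Upsilon$ extends to an entire function, and $\Upsilon^2p(1-p)=e^{x^2/s^2}$ holds on $\mathbb C$. The nonconstant entire function $p$ then omits the values $0$ and $1$, contradicting Picard's theorem.

Thus the double integral is negative for some $\kappa$. Put

$$\xi_0(x)=\{(\kappa*\kappa)(x)+(\kappa*\kappa)(-x)\}\,e^{x^2/(2s^2)}.$$

Then $\int\xi_0/\sqrt w<0$. If $U$ has mean $t$, then $\mathbb E\xi_0(U)$ is a positive multiple of $\sum_\pm(\int\kappa(x)e^{\pm tx/s^2}dx)^2$. Hence $\mathbb E\xi_0(U)\ge0$.

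Let $f_1(x)=\psi(x)\sinh x$, which is a multiple of $\phi_{g_1}(x-g_1)-\phi_{g_1}(x+g_1)$. Since $w'/w\sim-x/\gamma^2$ as $|x|\to\infty$, we have $Lf_1\le-\psi$ outside a compact set. So $Lf_1\le-\psi+\xi_1$ for some even, nonnegative $\xi_1\in C_c^\infty$. Choose $b\ge0$ with $\int(\xi_1+b\xi_0)/\sqrt w=0$, and set

$$f_2(x)=-\sqrt{w(x)}\int_0^x\frac{\xi_1+b\xi_0}{\sqrt w}.$$

This function is odd, smooth and compactly supported, and $L(f_1+f_2)\le-\psi-b\xi_0$.

Up to positive factors, the functions $\phi_{g_2}(\cdot-c)/\psi$ are the translates of one Gaussian function. Their span is dense in the Schwartz space, because a tempered distribution whose convolution with a Gaussian vanishes is zero. Approximate $f_2/\psi$ from this span, take the odd part, and multiply by $\psi$. As $|w'/w|\le C(1+|x|)$, this gives $\tilde f_2$ of the required form with $|L\tilde f_2-Lf_2|\le\psi/2$.

The function $f=f_1+\tilde f_2$ satisfies the stated inequality for expectations. The bound $f^2/w\le C\psi$ follows from $|f|\le C\psi e^{|x|}$, from $1/w\le C(1+|x|)e^{x^2/(2\gamma^2)}$, and from $g_1<\gamma^2$. ∎

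Let $G=\sum_{j\ge2}\mathbb E\psi(T_1-X_j)$. Since $s^2+g_1>1.99$, a Gaussian integration and (2.2) give

$$G\ge C^{-1}e^{-0.27\theta^2},\qquad \omega\le CGe^{-0.045d^2}.\tag{3.1}$$

The next lemma extends the two-treatment construction to $k$ treatments. Its error terms come from near ties of three treatments.

**Lemma 3.2.** *For every $k\ge2$, there is $Z_1\in\mathcal Z$ such that, for all $\mu$,*

$$\Gamma(Z_1)\le-\eta^2G+Ck^4\omega,\qquad \mathbb EZ_1^2\le Ck(G+k^4\omega).$$

To offset these errors, we use the fact that $\delta_U$ is not differentiable where the second and third largest means coincide.

**Lemma 3.3.** *For $k\ge3$ and $0<a\le1$, there is $Z_2\in\mathcal Z$ such that, for all $\mu$,*

$$\Gamma(Z_2)\le-P/a+Ck^5\omega,\qquad \mathbb EZ_2^2\le Ca^{-6}k^7\omega .$$

*Here $C$ and $P=P(\mu)\ge0$ do not depend on $a$. For every $C_0$, there is $C_1$ such that $P\ge k^{-C_1}$ whenever $d^2\le C_0\log k$.*

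Both lemmas are proved in the Appendix. They lead to the following theorem.

**Theorem 3.1.** *For every $k\ge2$, there is $Z_0\in\mathcal Z$ such that*

$$\mathcal D(Z_0)\le-k^{-C}e^{-0.27\theta^2}\qquad\text{for all }\mu\in\mathbb R^k.$$

*In particular, the UMVCUE is inadmissible within the class of unbiased estimators.*

*Proof.* Consider $Z_1+Z_2$, with $Z_2=0$ if $k=2$. By (3.1), we can choose $C_0$ so that the total error term $Ck^5\omega$ in the bounds on $\Gamma$ is at most $\eta^2G/2$ whenever $d^2>C_0\log k$. Next take $a=k^{-C_2}$, with $C_2$ so large that this term is at most $P/a$ whenever $d^2\le C_0\log k$. Then, for all $\mu$ and some constant $C_3$,

$$\Gamma(Z_1+Z_2)\le-\eta^2G/2,\qquad \mathbb E(Z_1+Z_2)^2\le k^{C_3}G .$$

Put $Z_0=\frac12\eta^2k^{-C_3}(Z_1+Z_2)$. Then $\mathcal D(Z_0)\le-\frac14\eta^4k^{-C_3}G$, and (3.1) completes the proof. ∎

## 4. A class of improved unbiased estimators

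The gain guaranteed by Theorem 3.1 is small. A much larger gain is available when many treatments lose narrowly, since they carry information about the distribution of $\mu_S$.

Fix an integer $J\ge3$ and numbers $0<u<h\le1$. For $1\le r\le2J$, define

$$N_r=\#\{i:\ 0<X_i-X_S+rh<u\},\qquad N_r^\circ=\#\{i:\ 0<X_i-M_S+rh<u\},$$

$$W_r=I(\Delta<u)\exp\Big\{rhD-\frac{r^2h^2}{2\gamma^2}\Big\}.$$

Thus $N$ counts the first-stage means in disjoint cells below the winner, and $N^\circ$ does the same below the runner-up. Note that

$$W_rW_l=e^{rlh^2/\gamma^2}W_{r+l}.\tag{4.1}$$

Let $e_r$ be the $r$-th unit vector. The following exact identity is an analogue of the Poisson identity used by Robbins (1956).

**Lemma 4.1.** *For every function $\beta$ on $\mathbb Z^{2J}$ and every $r\le2J$,*

$$\mathbb E[W_r\beta(N^\circ)]=\mathbb E[N_r\beta(N-e_r)],\qquad \mathbb E[(Y-\mu_S)W_r\beta(N^\circ)]=-vrh\,\mathbb E[N_r\beta(N-e_r)].$$

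*Proof.* Let $N^{(i)}$ be the vector of counts of $X_{-i}$ in the cells below $M_i$. It equals $N^\circ$ when $S=i$. Integrating out $Y_i$ gives

$$\begin{aligned}\mathbb E[I(S=i)W_r\mid X_{-i}]&=\mathbb E\big[I(0<X_i-M_i<u)\,e^{rh(X_i-\mu_i)-r^2h^2/2}\mid X_{-i}\big]\\&=\mathbb P(0<X_i-M_i+rh<u\mid X_{-i}),\end{aligned}$$

because the exponential factor shifts the mean of $X_i$ by $rh$. On the last event, $i\ne S$, $M_i=X_S$ and $N^{(i)}=N-e_r$. Multiplying by $\beta(N^{(i)})$, taking expectations and summing over $i$ gives the first identity. The second follows from the first and Gaussian integration by parts in $Y$. ∎

Lemma 4.1 and (4.1) yield an unbiased estimate of the risk of $Y+\sum_r\beta_r(N^\circ)W_r$ that depends only on $N$. We choose the coefficients by approximately minimizing it, in the spirit of Stein (1981) and of score matching (Hyvärinen, 2005).

For $y=(y_2,\dots,y_{2J})$ with positive entries, define the matrix

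$$Q(y)=\Big(e^{rlh^2/\gamma^2}\frac{y_{r+l}}{y_ry_l}\Big)_{2\le r,l\le J}.$$

Let $\mathcal U$ be the open set on which $Q(y)$ is positive definite. For $y\in\mathcal U$, let $b^*(y)$ minimize

$$b^\top Q(y)b-2vh\sum_{r=2}^Jrb_r\qquad\text{subject to}\quad\sum_{r=2}^Jb_r=0,\tag{4.2}$$

and denote the minimum by $-V(y)$. Both $b^*$ and $V$ are smooth, and

$$V=b^{*\top}Qb^*=vh\sum_rrb^*_r>0 .$$

Fix a compact set $\mathcal K\subset\mathcal U$ and a number $m\ge4$. For a vector of counts $\nu\in\mathbb Z^{2J}$ with $\nu_1>0$, put $y_r(\nu)=\nu_r/\nu_1^r$. Let

$$\mathcal G=\{\nu:\ \nu_1\ge m,\ y(\nu)\in\mathcal K\},\qquad \chi(\nu)=\exp\Big\{-\Big(m-\frac{\operatorname{dist}(\nu,\mathcal G^c)}m\Big)_+\Big\},$$

where distance is $\ell^1$ distance in $\mathbb Z^{2J}$. For $\nu\in\mathcal G$, put

$$b(\nu)=\chi(\nu)\,b^*(y(\nu)),\qquad \mathcal V(\nu)=\chi(\nu)\,V(y(\nu)).$$

Off $\mathcal G$, set both equal to zero. Finally, let $\beta_r(\nu)=b_r(\nu+e_r)/(\nu_r+1)$ for $\nu_r\ge0$, and define

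$$Z_3=\sum_{r=2}^J\beta_r(N^\circ)W_r .$$

Since $b(\nu)$ vanishes unless every $\nu_r$ is positive, Lemma 4.1 gives $\mathbb EZ_3=\mathbb E\sum_rb_r(N)=0$. Hence $Z_3\in\mathcal Z$.

**Theorem 4.1.** *Fix $J$, $h$, $\mathcal K$ and $\varepsilon\in(0,1)$. Let $u$ be sufficiently small, and let $m=m_0\log k$ with $m_0$ sufficiently large. Then the estimator*

$$\delta=\delta_U+\varepsilon Z_0+(1-\varepsilon)Z_3$$

*is unbiased and equivariant, and for all $k\ge2$ and $\mu\in\mathbb R^k$,*

$$R(\mu,\delta)<R(\mu,\delta_U)-(1-\varepsilon)^2\,\mathbb E_\mu\mathcal V(N).\tag{4.3}$$

*Proof.* In this proof $C$ is independent of $u$ and $m$, while $C_u$ may depend on $u$. We first show that

$$|\Delta-A(\Delta-\gamma^2D)|\,W_r\le uW_r+C_uW_1,\qquad2\le r\le J.\tag{4.4}$$

We may assume $0\le\Delta<u$. Choose $D_u$ with $A(1-\gamma^2D_u)\le u$. If $D\ge D_u$, the first factor on the left is at most $u$. On $D<D_u$, the quantity $\{1+A(1-\gamma^2D)\}e^{(r-1)hD}$ is bounded. This proves (4.4).

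By (2.1), (4.1), (4.4) and Lemma 4.1, we have $\mathcal D(Z_3)\le\mathbb E\Psi(N)$, where

$$\begin{aligned}\Psi(\nu)={}&-2vh\sum_rrb_r(\nu)+\sum_{r,l}e^{rlh^2/\gamma^2}\nu_{r+l}\frac{b_r(\nu-e_{r+l}+e_r)\,b_l(\nu-e_{r+l}+e_l)}{(\nu_r+1)(\nu_l+1)}\\&+2vu\sum_r|b_r(\nu)|+2vC_u\sum_r\frac{\nu_1}{\nu_r+1}\,|b_r(\nu-e_1+e_r)|.\end{aligned}$$

This involves $b$ only on the ball of radius $2$ about $\nu$. If the ball misses $\mathcal G$, then $\Psi(\nu)=0$. Otherwise, for large $m$, we have $\nu_1\ge m-2$, and each $\nu_r/\nu_1^r$ lies between $1/C$ and $C$. There are then two cases.

(a) *The ball is contained in $\mathcal G$.* On the ball, $y$ and $\log\chi$ vary by $O(1/m)$. So $b$ equals $\chi(\nu)\{b^*(y(\nu))+O(1/m)\}$ there. Also $\nu_1/\nu_r=O(1/m)$ for $r\ge2$. Therefore

$$\Psi(\nu)\le-\{2\chi(\nu)-\chi(\nu)^2\}V(y(\nu))+\chi(\nu)(Cu+C_u/m).$$

We have $\chi\le1$ and $\min_{\mathcal K}V>0$. Choosing first $u$ and then $m_0$ gives $\Psi(\nu)\le-(1-\varepsilon)\mathcal V(\nu)$.

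(b) *The ball meets both $\mathcal G$ and $\mathcal G^c$.* Each of its points is within distance $4$ of $\mathcal G^c$, so $\chi\le e^{1-m}$ on it. Hence $|\Psi(\nu)|+\mathcal V(\nu)\le C_ue^{-m}$.

Combining the cases, we obtain

$$\mathcal D(Z_3)\le-(1-\varepsilon)\mathbb E\mathcal V(N)+C_uk^{-m_0}\,\mathbb P(N_1\ge2).$$

If $N_1\ge2$, three of the first-stage means are within $1$ of the maximum. Then $X_i+X_j-2X_1\ge-2$ for some $1<i<j$. Thus

$$\mathbb P(N_1\ge2)\le k^2e^{-(\theta-1)_+^2/3}\le Ck^2e^{-0.27\theta^2}.$$

By Theorem 3.1, for large $m_0$ we have $C_uk^{-m_0}\mathbb P(N_1\ge2)<-\varepsilon\mathcal D(Z_0)$ for all $k$ and $\mu$. Convexity of $\mathcal D$ now gives (4.3). ∎

## 5. Asymptotic optimality of the improved estimator

Our benchmark is the permutation invariant oracle of compound decision theory (see Greenshtein and Ritov, 2009). Its risk is

$$R_O(\mu)=\inf\{R(\mu,\delta):\ \delta(X,Y)\text{ is invariant under permutations of }X\}.$$

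The estimators in this infimum may be biased and may be tailored to $\mu$. In effect, the oracle knows the $k$ means but not their labels.

For $0<\alpha<1$, let $\Theta_k(\alpha)$ be the set of $\mu\in\mathbb R^k$ such that

$$\max_i\mathbb P_\mu(S=i)\le e^{-(\log k)^\alpha}\qquad\text{and}\qquad\mathbb E_\mu e^{\alpha|\mu_S-c|}\le2\ \text{ for some }c\in\mathbb R.$$

The first condition says that no treatment is a clear favourite. The second limits the spread of the selected mean. For $k\ge3$, these sets increase as $\alpha$ decreases. In all limits below, $n_1$, $n_2$ and $\sigma$ are fixed.

We first describe the limiting problem. Let $\mathcal H_\alpha$ be the weakly compact set of distributions $H$ with $\int e^{\alpha|x|}dH\le8$. Let $\vartheta\sim H$ and, given $\vartheta$, let $Y'\sim N(\vartheta,v)$. Denote by $B(H)$ the Bayes risk for estimating $\vartheta$ from $Y'$. For $4Jh<\alpha$, put $q_r(x)=e^{-rhx}/\mathbb Ee^{-rhY'}$ and

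$$B_{J,h}(H)=\min_{\sum b_r=0}\mathbb E\Big\{Y'+\sum_{r=2}^Jb_rq_r(Y')-\vartheta\Big\}^2 .$$

For $z>0$, define

$$\ell_r=e^{-r^2h^2/2}\int e^{-rhx}dH(x),\qquad y(H,z)=\big(z^{1-r}\ell_r/\ell_1^r\big)_{2\le r\le2J}.$$

Direct calculation gives

$$Q(y(H,z))_{rl}=z^{-1}\mathbb E[q_r(Y')q_l(Y')],\qquad \mathbb E[(Y'-\vartheta)q_r(Y')]=-vrh .$$

The $q_r$ are linearly independent and $Y'$ has a positive density, so $y(H,z)\in\mathcal U$. Comparison with (4.2) shows that

$$V(y(H,z))=z\{v-B_{J,h}(H)\}.\tag{5.1}$$

The following two lemmas are proved in the Appendix.

**Lemma 5.1.** *The function $B$ is continuous on $\mathcal H_\alpha$. For every $\varepsilon>0$, there are $J\ge3$ and $0<h<\alpha/(4J)$ such that $B_{J,h}\le B+\varepsilon$ on $\mathcal H_\alpha$.*

**Lemma 5.2.** *Every sequence $\mu^{(k)}\in\Theta_k(\alpha)$ with $k\to\infty$ has a subsequence along which, for some $H\in\mathcal H_\alpha$, the following hold.*

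*(i) $R(\mu^{(k)},\delta_U)\to v$.*

*(ii) For fixed $J,h,u$ with $4Jh<\alpha$, we have $N_1/(\log k)^2\to\infty$ in probability, and $y(N)$ converges in distribution to $y(H,\mathcal E)$, where $\mathcal E$ is standard exponential.*

*(iii) $\liminf R_O(\mu^{(k)})\ge B(H)$.*

We can now prove the main result, which is stated in the original units.

**Theorem 5.1.** *For all $n_1$, $n_2$ and $\sigma$, there are location and permutation equivariant estimators $\delta_k^*$, $k\ge2$, with the following properties.*

*(a) $\mathbb E_\mu(\delta_k^*-\mu_S)=0$ for every $k\ge2$ and every $\mu\in\mathbb R^k$.*

*(b) $R(\mu,\delta_k^*)<R(\mu,\delta_U)$ for every $k\ge2$ and every $\mu\in\mathbb R^k$. Thus $\delta^*_k$ dominates every conditionally unbiased estimator.*

*(c) For every $\alpha\in(0,1)$, as $k\to\infty$,*

$$\sup_{\mu\in\Theta_k(\alpha)}\{R(\mu,\delta_k^*)-R_O(\mu)\}\to0,\qquad\text{whereas}\qquad\sup_{\mu\in\Theta_k(\alpha)}\Big|R(\mu,\delta_U)-\frac{\sigma^2}{n_2}\Big|\to0 .$$

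*Proof.* The assertion about $\delta_U$ in (c) follows from Lemma 5.2(i).

Fix $\alpha$ and $\varepsilon$, and take $J$ and $h$ from Lemma 5.1. Choose $K$ with $\mathbb E[\mathcal E\,I(1/K\le\mathcal E\le K)]\ge1-\varepsilon$. By continuity,

$$\{y(H,z):\ H\in\mathcal H_\alpha,\ 1/K\le z\le K\}$$

is a compact subset of $\mathcal U$. Let $\mathcal K\subset\mathcal U$ be a compact set containing it in its interior, and let $\delta$ be the estimator of Theorem 4.1.

Consider a subsequence as in Lemma 5.2. If $y(\nu)$ stays in a compact subset of the interior of $\mathcal K$ and $\nu_1/m^2\to\infty$, then eventually $\operatorname{dist}(\nu,\mathcal G^c)\ge m^2$, so that $\chi(\nu)=1$. Hence Lemma 5.2(ii) and (5.1) give

$$\liminf\mathbb E\mathcal V(N)\ge(1-\varepsilon)\{v-B_{J,h}(H)\}.$$

By (4.3) and Lemma 5.2(i),

$$\limsup R(\mu^{(k)},\delta)\le v-(1-\varepsilon)^3\{v-B_{J,h}(H)\}\le B(H)+(1+3v)\varepsilon .$$

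The original sequence was arbitrary, so Lemma 5.2(iii) yields

$$\limsup_{k\to\infty}\ \sup_{\mu\in\Theta_k(\alpha)}\{R(\mu,\delta)-R_O(\mu)\}\le(1+3v)\varepsilon .$$

For $j\ge2$, let $\delta^{(j)}$ be this estimator with $\alpha=\varepsilon=1/j$. Choose $k_2<k_3<\cdots$ so that its supremum over $\Theta_k(1/j)$ is at most $(2+3v)/j$ for all $k\ge k_j$. Put $\delta_k^*=\delta^{(j)}$ for $k_j\le k<k_{j+1}$, and $\delta_k^*=\delta^{(2)}$ for $k<k_2$. Parts (a) and (b) follow from Theorem 4.1. Part (c) follows because the sets $\Theta_k(\alpha)$ are nested. ∎

**Corollary 5.1.1.**

*(a) For every $K$, both limits in Theorem 5.1(c) hold uniformly over $\{\mu:\max_i\mu_i-\min_i\mu_i\le K\}$. When all the means are equal, $R(\mu,\delta_k^*)\to0$ and $R(\mu,\delta_U)\to\sigma^2/n_2$.*

*(b) If the $\mu_i$ are independent $N(\mu_0,\tau^2)$ with $\tau>0$, then*

$$\mathbb E\,R(\mu,\delta_k^*)\to\Big(\frac{n_1+n_2}{\sigma^2}+\frac1{\tau^2}\Big)^{-1},\qquad \mathbb E\,R(\mu,\delta_U)\to\frac{\sigma^2}{n_2}.$$

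*The first limit is the Bayes risk when $\mu_0$ and $\tau^2$ are known.*

*Proof.* We return to the units of Section 2. For every $x$,

$$\max_i\mathbb P_\mu(S=i)\le\Phi(\max_i\mu_i-x)+\mathbb P_\mu(X_S\le x).\tag{5.2}$$

(a) Shift the means into $[0,K]$ and take $x=\sqrt{\log k}$. The right side of (5.2) is at most $k^{-1/3}$ for large $k$. So $\mu\in\Theta_k(\alpha)$ for large $k$, provided $e^{\alpha K}\le2$. For equal means, $R_O(\mu)=0$.

(b) Take $\mu_0=0$ and $\tau<a<a'<\sqrt{1+\tau^2}$, and let $x=a'\sqrt{2\log k}$. With probability tending to one, $\max_i\mu_i\le a\sqrt{2\log k}$. Marginally, the $X_i$ are independent $N(0,1+\tau^2)$, so $\mathbb P(X_S\le x)$ decays faster than any power of $k$. By Markov's inequality, the right side of (5.2) is at most a fixed negative power of $k$ with probability tending to one.

Given $X$, the variable $\mu_S$ is normal with mean $\tau^2X_S/(1+\tau^2)$ and constant variance. Gaussian concentration for the maximum $X_S$ therefore gives $\mathbb Ee^{|\mu_S-c_k|}\le C$ for suitable constants $c_k$. By the inequalities of Jensen and Markov,

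$$\mathbb P(\mu\notin\Theta_k(\alpha))\le C2^{-1/\alpha}+o(1).$$

The Bayes estimator is permutation invariant, so its risk at $\mu$ is at least $R_O(\mu)$. The risks of $\delta_k^*$ and $\delta_U$ are at most $v$. Apply Theorem 5.1(c) and let $\alpha\to0$. ∎

**Example.** Let $\sigma=1$, $n_1=10$, $n_2=5$ and $\tau^2=0.1$. The limiting average MSE is $0.2$ for the UMVCUE and $0.04$ for $\delta_k^*$. Both estimators are exactly unbiased at every $\mu$, whether or not the prior is correct.

**Remark 5.1.1.** Some restriction on $\mu$ is necessary in Theorem 5.1(c). Fix $k$ and let $\mu_1\to\infty$, with the other means fixed. Then $R_O(\mu)\to0$. By the information inequality, every unbiased estimator has risk at least $\sigma^2/(n_1+n_2)-o(1)$.

## 6. Concluding Remarks

The UMVCUE is inadmissible even among unbiased estimators, for every number of treatments and all sample sizes. When many treatments compete closely, the two notions of unbiasedness have very different costs. Conditional unbiasedness forfeits the whole first stage, whereas unconditional unbiasedness costs nothing asymptotically.

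These results show what is possible, but they do not yet give a procedure for routine use. The constants in the construction have not been evaluated, the guaranteed gain for small $k$ is tiny, and no rate is claimed in Theorem 5.1(c). Where unbiasedness is required separately for each possible winner, the UMVCUE remains optimal. It would be useful to find a numerically effective version of $Z_3$ for moderate $k$, and to treat unknown variances.

## References

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139:305–358.

Balle, B., Bell, J., Gascón, A., and Nissim, K. (2019). The privacy blanket of the shuffle model. In *Advances in Cryptology – CRYPTO 2019*, pages 638–667.

Bowden, J., Brannath, W., and Glimm, E. (2014). Empirical Bayes estimation of the selected treatment mean for two-stage drop-the-loser trials: a meta-analytic approach. *Statistics in Medicine*, 33:388–400.

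Bowden, J. and Glimm, E. (2008). Unbiased estimation of selected treatment means in two-stage trials. *Biometrical Journal*, 50:515–527.

Carreras, M. and Brannath, W. (2013). Shrinkage estimation in two-stage adaptive designs with midtrial treatment selection. *Statistics in Medicine*, 32:1677–1690.

Cohen, A. and Sackrowitz, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters*, 8:273–278.

Goeman, J. J. and Solari, A. (2024). On selection and conditioning in multiple testing and selective inference. *Biometrika*, 111:393–416.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series*, 57:266–275.

Hwang, J. T. (1993). Empirical Bayes estimation for the means of the selected populations. *Sankhyā, Series A*, 55:285–304.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709.

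Liu, A. and Hall, W. J. (1999). Unbiased estimation following a group sequential test. *Biometrika*, 86:71–78.

Mandel, M. (2020). The scaled uniform model revisited. *The American Statistician*, 74. arXiv:1808.07319.

Masihuddin and Misra, N. (2022). Estimation of the selected treatment mean in two-stage drop-the-losers design. arXiv:2209.08567.

Putter, J. and Rubinstein, D. (1968). On estimating the mean of a selected population. Technical Report 165, Department of Statistics, University of Wisconsin.

Robbins, H. (1956). An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium*, volume 1, pages 157–163.

Robertson, D. S., Choodari-Oskooei, B., Dimairo, M., Flight, L., Pallmann, P., and Jaki, T. (2023). Point estimation for adaptive trial designs I: a methodological review. *Statistics in Medicine*, 42:122–145.

Robertson, D. S. and Glimm, E. (2019). Conditionally unbiased estimation in the normal setting with unknown variances. *Communications in Statistics – Theory and Methods*, 48:616–627.

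Shah, S. and Li, Y. (2026). Holdout best-of-N: unbiased evaluation and its cost. arXiv:2610.08719.

Stallard, N. and Kimani, P. K. (2018). Uniformly minimum variance conditionally unbiased estimation in multi-arm multi-stage clinical trials. *Biometrika*, 105:495–501.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

## Appendix

**Proof of Lemma 2.2.** The event is empty if $k=2$. Otherwise, by a union bound, it suffices to fix the two coordinates $a,b$ and prove the bound $C\omega$. Put

$$\Omega=\frac{(T_i-\mu_i)^2}{\eta^2}+\frac{U^2}{\gamma^2}+\sum_{l\in\{1,a,b,j\}\setminus\{i\}}(X_l-\mu_l)^2 .$$

We have $\tilde X_i-\mu_i=(T_i-\mu_i)-U$ and $\eta^2+\gamma^2=1$. By the Cauchy–Schwarz inequality, $(\tilde X_i-\mu_i)^2$ is at most the sum of the first two terms of $\Omega$. So $\tilde X$ is within distance $\sqrt\Omega$ of $\mu$ in the coordinates $1,a,b$.

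On the event in question, lowering $\tilde X_1$ by $c_0+\rho|U|$ makes it no larger than $\tilde X_a$ and $\tilde X_b$. Hence $d\le(1+\rho)\sqrt\Omega+c_0$ there.

At most five independent normal variables occur in $\Omega$. Their joint density times $\Pi_{ij}$ is at most

$$C(1+\sqrt\Omega)e^{-(1-5\rho)\Omega/2}\le Ce^{-(1-7\rho)\Omega/2}\,e^{-\rho\Omega/2}.$$

Since $(1-7\rho)/\{2(1+\rho)^2\}>0.47$, the first exponential on the right is at most $C\omega$ on the event. The second has integral at most $C$. ∎

**Proof of Lemma 3.2.** Fix $i\ne j$ and let $U=T_i-X_j$. For $g\in\{g_1,g_2\}$, put $\rho_g=(\gamma^2-g)/(2g)\in(0,\rho)$ and

$$F^{g,c}_{ij}=\phi_g(U-c)\,I\big(X_j+c/2-\rho_g(U-c)>M_{ij}\big).$$

Let $\epsilon\sim N(0,g)$ be independent of everything else. Weighting by $\phi_g(U-c)$ amounts to conditioning on $U+\epsilon=c$ and multiplying by $\phi_{s^2+g}(\mu_i-\mu_j-c)$. Under this conditioning, the variable compared with $M_{ij}$ is $X_j+c/2+\rho_g\epsilon$. It is normal, with a variance $\tau_g^2>0$ that does not depend on $c$ or $\mu$. Since $1-\rho_gg=(s^2+g)/2$, its mean is

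$$\mu_j+\frac c2-\frac{(1-\rho_gg)(c-\mu_i+\mu_j)}{s^2+g}=\frac{\mu_i+\mu_j}2 .$$

Consequently,

$$\mathbb E[F^{g,c}_{ij}\mid M_{ij}]=\phi_{s^2+g}(\mu_i-\mu_j-c)\,\Phi\Big(\frac{(\mu_i+\mu_j)/2-M_{ij}}{\tau_g}\Big).\tag{A.1}$$

Take $f$ from Lemma 3.1. Define $F_{ij}$ by replacing each term $\phi_g(U-c)-\phi_g(U+c)$ of $f(U)$ with $F^{g,c}_{ij}-F^{g,-c}_{ij}$, and let

$$Z_1=\frac{\sum_{j\ne S}F_{Sj}}{p(T-M_S)} .$$

By (A.1), $\mathbb EF_{ij}+\mathbb EF_{ji}=0$. So Lemma 2.1 gives $Z_1\in\mathcal Z$, once we have bounded the second moment.

By the same lemma and the Cauchy–Schwarz inequality, $\Gamma(Z_1)=\sum_{i\ne j}\mathbb E\Xi_{ij}$ and $\mathbb EZ_1^2\le k\sum_{i\ne j}\mathbb E\Xi'_{ij}$, where

$$\Xi_{ij}=\{T_i-\mu_i-\eta^2\lambda(T_i-M_i)\}F_{ij},\qquad \Xi'_{ij}=F_{ij}^2/p(T_i-M_i).$$

Define their *two-treatment versions* by replacing $F_{ij}$ with $f(U)$ and $M_i$ with $X_j$.

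Let $c_0$ be the largest $|c|$ occurring in $f$. Both $|F_{ij}|$ and $|f(U)|$ are at most $Ce^{-U^2/(2\gamma^2)}$. Where $F_{ij}\ne0$, we have $M_i\le X_j+c_0+\rho|U|$, and hence

$$\lambda(T_i-M_i)\le C(1+|U|),\qquad 1/p(T_i-M_i)\le Ce^{(1+2\rho)^2U^2/(2\gamma^2)}.$$

So $\Xi_{ij}$, $\Xi'_{ij}$ and their two-treatment versions are all bounded in absolute value by $C\Pi_{ij}$.

Now suppose that the event $E_{ij}$ of Lemma 2.2 fails. If $1\in\{i,j\}$, then $M_{ij}<X_j-c_0-\rho|U|$, so $\Xi_{ij}$ and $\Xi'_{ij}$ equal their two-treatment versions. If $1\notin\{i,j\}$, then $X_1>X_j+c_0+\rho|U|$, so both vanish. By Lemma 2.2, we may therefore keep only the two-treatment versions for the pairs containing $1$, at a total cost of $Ck^4\omega$ in each sum.

Let $U=T_1-X_j$, and note that $T_j-X_1$ has the law of $-U$. We integrate by parts in $T_1$ and $T_j$, and use that $f$ is odd and $\lambda(x)-\lambda(-x)=w'(x)/w(x)$. The pairs $(1,j)$ and $(j,1)$ together then contribute

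$$\eta^2\mathbb E[(f'-\lambda f)(U)+(f'-\lambda f)(-U)]=2\eta^2\mathbb E\,Lf(U)\le-\eta^2\mathbb E\psi(U)$$

to the first sum. They contribute $\mathbb E[f^2(U)/w(U)]\le C\,\mathbb E\psi(U)$ to the second. Summing over $j$ proves the lemma. ∎

**Proof of Lemma 3.3.** Let

$$\iota(x)=I(|x|\le1),\qquad \zeta(x)=12a^{-3}\big(|x|/a-\tfrac12\big)I(|x|\le a).$$

Then

$$\int\zeta=\int x\zeta=0,\qquad\int x_+\zeta=1/a,\qquad\int x^2|\zeta|\le4.\tag{A.2}$$

Let $\tilde\iota$ and $\tilde\zeta$ be the convolutions of $\iota$ and $\zeta$ with $\phi_{\gamma^2}$. By (A.2) and Taylor's theorem, uniformly in $a$,

$$|\tilde\iota(x)|+|\tilde\zeta(x)|\le Ce^{-(1-\rho)x^2/(2\gamma^2)}.$$

For distinct $i,j,l$ and $U=T_i-X_j$, define

$$F_{ijl}=\{\tilde\iota(U)\zeta(X_l-X_j)-\tilde\zeta(U)\iota(X_l-X_j)\}\,I(X_j>M_{ijl}+1),\qquad Z_2=\frac{\sum_{j,l}F_{Sjl}}{p(T-M_S)} .$$

For every $x$, we have $\mathbb E\tilde\iota(T_i-x)=\mathbb E\iota(X_i-x)$, and similarly for $\zeta$. Hence $\mathbb EF_{ijl}+\mathbb EF_{lji}=0$.

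Where $F_{ijl}\ne0$, we have $M_i=X_j+(X_l-X_j)_+\le X_j+1$. Also, with $c_0=3$,

$$\{|X_l-X_j|\le3,\ X_j>M_{ijl}\}\subset E_{ij}.\tag{A.3}$$

Thus $F_{ijl}^2/p(T_i-M_i)\le Ca^{-6}\Pi_{ij}I(E_{ij})$. Lemmas 2.1 and 2.2, with the Cauchy–Schwarz inequality, give the bound on $\mathbb EZ_2^2$ and show that $Z_2\in\mathcal Z$. They also show that the terms containing $\tilde\zeta$ contribute at most $Ck^5\omega$ to $\Gamma(Z_2)$.

In the terms containing $\tilde\iota$, we integrate over $X_l$ first. Put $z=X_j-\mu_l$. Expand both factors that multiply $\zeta$ in the integral below, and use (A.2). This gives

$$\int\zeta(x)\{T_i-\mu_i-\eta^2\lambda(U-x_+)\}\phi(z+x)\,dx=\frac{\eta^2}a\lambda'(U)\phi(z)+\mathrm{Rem},$$

where

$$|\mathrm{Rem}|\le C(1+|T_i-\mu_i|+|U|)\max_{|x|\le1}(\phi+|\phi'|+|\phi''|)(z+x).$$

The last maximum is at most $C\int_{-3}^3\phi(z+x)\,dx=C\,\mathbb P(|X_l-X_j|\le3\mid X_j)$. By (A.3) and Lemma 2.2, the remainders contribute at most $Ck^5\omega$. This proves the bound on $\Gamma(Z_2)$, with

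$$P=\eta^2\sum_{i,j,l}\mathbb E\big[|\lambda'(T_i-X_j)|\,\tilde\iota(T_i-X_j)\,\phi(X_j-\mu_l)\,I(X_j>M_{ijl}+1)\big].$$

If $d^2\le C_0\log k$, then $\mu_1-\mu_3=O(\sqrt{\log k})$ by (2.2). Keep only the term $(i,j,l)=(1,2,3)$, and restrict it to the event

$$M_{123}\le\mu_1+2\sqrt{\log k},\qquad 1<X_2-\mu_1-2\sqrt{\log k}<2,\qquad 0<T_1-X_2<1 .$$

The first condition has probability at least $1-1/k$ and is independent of the others. All the remaining normal densities are evaluated at arguments of size $O(\sqrt{\log k})$. Hence $P\ge k^{-C_1}$. ∎

**Proof of Lemma 5.1.** We have

$$B(H)=\int x^2dH(x)-\int\frac{\{\int x\phi_v(y-x)\,dH(x)\}^2}{\int\phi_v(y-x)\,dH(x)}\,dy .$$

Under weak convergence in $\mathcal H_\alpha$, the first term converges and the last integrand converges pointwise. That integrand is dominated by $\int x^2\phi_v(y-x)\,dH(x)$, which converges pointwise and in integral. Generalized dominated convergence gives the continuity of $B$.

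Fix $H_0\in\mathcal H_\alpha$. Since $Y'$ has an exponential moment, polynomials are dense in $L^2$ of its law. The Bayes correction $\mathbb E(\vartheta\mid Y')-Y'$ has mean zero. So there is a polynomial $\pi$ such that, under $H_0$,

$$\mathbb E\{Y'+\pi(Y')-\mathbb E\pi(Y')-\vartheta\}^2<B(H_0)+\varepsilon .$$

Put $\pi_h(x)=e^{-2hx}\pi\big((1-e^{-hx})/h\big)$. Under any $H$, the function $\pi_h-q_2\,\mathbb E\pi_h(Y')$ is a linear combination of $q_2,\dots,q_{\deg\pi+2}$. It has mean zero, so its coefficients sum to zero.

As $h\to0$, we have $\pi_h\to\pi$ and $q_2\to1$ locally uniformly, and $|\pi_h(x)|+q_2(x)\le Ce^{\alpha|x|/4}$. By uniform integrability and the continuity of $B$, this correction has risk below $B(H)+\varepsilon$ for all $H$ in a neighbourhood of $H_0$ and all small $h$. Cover $\mathcal H_\alpha$ by finitely many such neighbourhoods. Then choose $J$ large enough, and $h$ small enough, for all of them. ∎

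**Proof of Lemma 5.2.** Shift the means so that $c=0$ in the definition of $\Theta_k(\alpha)$. Define $t=t_k$ by $\sum_i\pi_i=1$, where $\pi_i=\Phi(\mu_i-t)$. We have

$$\mathbb P(S=i)\ge\pi_i\prod_{l\ne i}(1-\pi_l).$$

Also, $\pi_l\le1/2$ for $l\ge2$, and $1-x\ge4^{-x}$ on $[0,1/2]$. It follows first that $\pi_1\le4e^{-(\log k)^\alpha}$, and then that $\pi_i\le4\mathbb P(S=i)$ for all $i$ when $k$ is large.

So the distribution $H_k$ that puts mass $\pi_i$ at $\mu_i$ belongs to $\mathcal H_\alpha$. Pass to a subsequence along which $H_k\to H$. For large $k$, we have $t-\mu_1\ge(\log k)^{\alpha/2}$ and $\mu_1\ge-C$.

By the Mills ratio approximation, uniformly in $|r|\le\alpha/2$,

$$\sum_i\Phi(\mu_i-t+r)=(1+o(1))\,\Lambda(r),\qquad\text{where }\ \Lambda(r)=e^{rt-r^2/2}\int e^{-rx}dH(x).\tag{A.4}$$

Take $r=-z/t$. The individual summands tend to zero uniformly, so

$$\mathbb P(X_S\le t+z/t)\to\exp(-e^{-z}).$$

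Hence $\mathcal E_k=e^{-t(X_S-t)}$ converges in distribution to $\mathcal E$.

Now fix $r\in(0,\alpha/2)$. The count $\#\{i:X_i>t+z/t-r\}$ has mean $(1+o(1))e^{-z}\Lambda(r)\to\infty$, and its variance is at most its mean. Divided by $\Lambda(r)$, it therefore tends to $e^{-z}$ in probability. By monotonicity, the convergence is locally uniform in $z$. Taking $z=t(X_S-t)$ gives

$$\#\{i:X_i>X_S-r\}=(1+o_P(1))\,\mathcal E_k\Lambda(r).\tag{A.5}$$

(i) By (A.5), $\Delta\to0$ in probability. Also $D\to\infty$ in probability, because $X_S\to\infty$ and $Y$ is tight. So $\delta_U-Y\to0$ in probability, by (2.1). The variable $\delta_U-\mu_S$ is a conditional expectation of $Y-\mu_S\sim N(0,v)$, so its fourth moment is bounded. Hence $R(\mu^{(k)},\delta_U)\to v$.

(ii) Apply (A.5) at $rh$ and at $rh-u$, for $r=1,\dots,2J$. The second count is negligible compared with the first, so

$$N_r=(1+o_P(1))\,\mathcal E_k\,e^{rht}\ell_r .$$

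Both assertions follow, since $t\ge(\log k)^{\alpha/2}-C$.

(iii) Choose $K$ such that $H([-K,K])>0$ and $\pm K$ are not atoms of $H$. Let $\mathcal I=\{i:|\mu_i|\le K\}$. Since $\max_i\pi_i\to0$, we have $|\mathcal I|\to\infty$. Let $\mathcal X_i$ be the unordered collection of the coordinates of $X_{-i}$.

We first show that the total variation distance between the laws of $\mathcal X_i$ and $\mathcal X_j$ tends to zero, uniformly in $i,j\in\mathcal I$. We use the mixture decomposition of Balle et al. (2019). Let $U_b$ be the uniform law on $[-b,b]$. There is $\kappa=\kappa(b,K)>0$ such that each $X_l$ with $l\in\mathcal I\setminus\{i,j\}$ can be drawn from $U_b$ with probability $\kappa$, and from a residual law otherwise.

Condition on these choices, and on all $X_l$ with $l\ne i,j$ that are not drawn from $U_b$. The number $n$ of uniform draws tends to infinity in probability. What remains of $\mathcal X_i$, or of $\mathcal X_j$, consists of these $n$ draws and one further point. Conditioned to lie in $[-b,b]$, that point has a density with respect to $U_b$ bounded by a constant depending only on $b$ and $K$. The likelihood ratio of the $n+1$ unordered points, relative to $n+1$ uniform draws, is the average of this density over the points. It has mean one and variance $O(1/n)$. So the limiting total variation distance is at most $4\Phi(K-b)$, and we let $b\to\infty$.

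A permutation invariant estimator has the form $\delta(X_S,\mathcal X_S,Y)$. Let $\bar\delta$ be its truncation to $[-K,K]$, and write $x_z=t+z/t$. For any $K'>0$,

$$R(\mu,\delta)\ge\sum_{i\in\mathcal I}\int_{-K'}^{K'}\frac{\phi(x_z-\mu_i)}t\;\mathbb E\big[I(\max\mathcal X_i<x_z)\{\bar\delta(x_z,\mathcal X_i,Y_i)-\mu_i\}^2\big]\,dz .$$

Here $\phi(x_z-\mu_i)/t=(1+o(1))\pi_ie^{-z}$ uniformly, and the loss is at most $4K^2$. We may therefore replace every $\mathcal X_i$ by a single $\mathcal X_j$ with $j\in\mathcal I$, at a cost that is $o(1)$ uniformly in $\delta$.

Let $H_k^K$ and $H^K$ denote $H_k$ and $H$ conditioned on $[-K,K]$. Both belong to $\mathcal H_\alpha$. Given $z$ and $\mathcal X_j$,

$$\sum_{i\in\mathcal I}\pi_i\,\mathbb E\big[\{\bar\delta(x_z,\mathcal X_j,Y_i)-\mu_i\}^2\mid\mathcal X_j\big]\ge H_k([-K,K])\,B(H_k^K).$$

Since $\max\mathcal X_j\le X_S$ and $B$ is continuous, we conclude that

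$$\liminf R_O(\mu^{(k)})\ge H([-K,K])\,B(H^K)\int_{-K'}^{K'}e^{-z}\exp(-e^{-z})\,dz .$$

Letting $K'\to\infty$ and then $K\to\infty$ gives the assertion. ∎
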